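# Sharp Limits on Learning Latent Probability Flows from Discrete Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability velocities are often learned from discrete observations of an encoded state, while the underlying system evolves continuously and in many more dimensions. The PhiBE-Flow method of Shang, Liu and Zhu has a time-discretization error of order $\Delta t$. We determine how far any method can lower this error when the dynamics are stationary. We observe $N$ encoded trajectories at step $\Delta t$ on $[0,1]$ and estimate the projection of the latent velocity on $p\lesssim\sqrt N$ fixed basis fields. We assume that the generator and its adjoint map the encoder and the normalized basis fields to functions of $L^2$ norm at most $B$. We also assume fourth-moment bounds and a dissipation condition that excludes fast oscillation. As $N\to\infty$ and $\Delta t\to0$, the minimax error consists of a statistical term of order $\sqrt{p/N}$ and the discretization term

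$$\Big(\frac{\sqrt2-1}{4}+o(1)\Big)\frac{B^2\,\Delta t}{\min\{\log(1/\Delta t),\ \log\log N\}}.$$

Thus the order $\Delta t$ can be improved, but by no more than an iterated logarithm of the sample size. We obtain the exact constant at every order of regularity, and show that the logarithmic gain disappears without the dissipation condition.

**Keywords:** Probability flows, Latent dynamics, Time discretization, Minimax lower bounds, Optimal recovery

## 1 Introduction

Stochastic physical systems are usually recorded at discrete times and at limited resolution. A simulated flow is stored on a coarser grid, and a video is compressed before its dynamics are learned. The recorded state is then a function of a larger Markov state, and some of the discarded variables relax faster than the sampling interval.

Shang, Liu and Zhu (2026) recently introduced PhiBE-Flow, which fits the probability velocity of a stochastic differential equation (SDE) without estimating its coefficients or its score. For a fully observed state and $p$ basis fields, they prove an error bound of the form

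$$L_v\Delta t+C\sqrt{\frac{p\log(2p/\delta)}{N\Delta t}}+o(\Delta t).$$

Their image, video and fluid experiments use encoded or downsampled states, which this theory does not cover. The first term of the bound does not decrease with $N$. Yet for some smooth, fully observed diffusions it is known that no such term is needed (Gobet et al., 2004; Nickl, 2024). This leads to the question studied here: if regularity is assumed only for the functions that enter the objective, how much of the discretization error can more data remove?

We answer this question for stationary dynamics, including the leading constant. The idea is as follows. A mode with decay rate $z/\Delta t$ enters the data through the powers of $q=e^{-z}$. With $N$ trajectories of $N_t$ steps, about $m=\min\{N_t,\log N\}$ of these powers are informative. Polynomials of degree $m$ resolve $q$ only down to $m^{-2}$. Modes with $z>2\log m$ can therefore cancel each other in the data while still contributing to the velocity.

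Our main contributions are:

- We construct Ornstein–Uhlenbeck (OU) processes with real drift spectra whose encoded samples look reversible, although their latent probability flows rotate. They give a lower bound for every estimator. The bound persists if the full state is observed but its other coordinates are unconstrained.
- We give a multi-lag, score-free objective that attains this lower bound with the exact constant, for every order of regularity.
- We determine the joint minimax rate in $N$, $p$ and $\Delta t$ for $N\gtrsim p^2$, both with and without the dissipation condition.

## 2 Related Work

### 2.1 Learning Probability Velocities

The probability velocity is the current velocity of Nelson (1967). Frishman and Ronceray (2020) estimate its projection on a linear basis by Stratonovich sums, and discuss hidden variables and finite-step bias. Jha et al. (2026) use a trapezoidal loss and bound its mean squared error by $O(N^{-1}+\Delta t^2)$ when whole trajectories are used. Our objective builds on that loss. The absence of $1/\Delta t$ from the statistical term is already visible in these two works.

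Higher-order differences over several lags appear in Stanton (1997) and in the PhiBE framework of Zhu (2024). Yi et al. (2026) prove minimax rates for velocities of deterministic particles, with a discretization term that is a pure power of the step. These works give no lower bound for the discretization error of a diffusion's probability velocity.

### 2.2 Aliasing and Low-Frequency Inference

Rotations at multiples of the sampling frequency are invisible in discrete data (Phillips, 1973). Our bound without the dissipation condition adapts this classical mechanism. The main lower bound cannot use it, since that condition excludes such rotations. Aznagulov (2026) shows that, for Markov networks, the cost of detecting irreversibility grows exponentially with the product of the sampling gap and a damping rate. In our examples many damped modes cancel, and the cost becomes doubly exponential.

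### 2.3 Polynomial Approximation in Estimation

We borrow the use of Chebyshev polynomials and their $m^{-2}$ endpoint resolution from work on unseen species (Wu and Yang, 2019). The duality between linear estimators and two-point bounds is standard in optimal recovery (Donoho, 1994). To our knowledge, the rate and constant below are new, as are their realization by diffusions and their attainment for non-self-adjoint generators.

## 3 Method

### 3.1 Problem Setting

Let $X$ be a stationary, nonexplosive solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^D,$$

with smooth coefficients and a smooth positive invariant density $\rho$. Put $\Sigma=\sigma\sigma^\top$. The dimension $D$ is unrestricted. A smooth encoder $\phi:\mathbb R^D\to\mathbb R^d$ produces $Z_t=\phi(X_t)$, with law $\mu$. The process $Z$ need not be Markov, and the identity encoder is allowed.

We observe $N$ independent copies of

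$$\Xi=(Z_0,Z_h,\dots,Z_1),\qquad h=\Delta t=1/N_t .$$

Fix an integer $k\ge1$, the order of regularity, and write

$$s=2k-1,\qquad \ell=\log\min\{N_t,\log N\},\qquad \beta_k=\max_{t\ge1}\frac{t-1}{1+t^{2k}}.$$

In particular, $\beta_1=(\sqrt2-1)/2$.

### 3.2 Probability-Flow Formulation

The probability velocity of $X$ and the latent velocity of $Z$ are

$$v=b-\tfrac12\Sigma\nabla\log\rho-\tfrac12\nabla\cdot\Sigma,\qquad w(z)=\mathbb E[\nabla\phi(X_0)v(X_0)\mid Z_0=z].$$

Let $P_t$ be the transition semigroup on complex $L^2(\rho)$, with generator $\mathcal L$. Under Assumption 1 below, each basis field $u$ satisfies

$$\langle u,w\rangle_{L^2(\mu)}=\tfrac12\,\mathbb E\,[f\cdot\mathcal L\phi-\phi\cdot\mathcal Lf](X_0),\qquad f=u\circ\phi. \tag{1}$$

Let $\mathcal V_p$ be the span of $p$ fixed smooth fields on $\mathbb R^d$, linearly independent in $L^2(\mu)$. Our target is the projection $w_p$ of $w$ onto $\mathcal V_p$. It minimizes the score-free objective of Shang et al., written with the Itô coefficients of $Z$ (Appendix A.1).

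### 3.3 Multi-Lag Objective

Given weights $\omega_1,\dots,\omega_m$, put $n_0=N_t-m+1$ and

$$c_\Xi(u)=\frac1{n_0h}\sum_{i=0}^{n_0-1}\sum_{j=1}^m\omega_j\,\frac{u(Z_{ih})+u(Z_{(i+j)h})}2\cdot\big(Z_{(i+j)h}-Z_{ih}\big).$$

The estimator $w_N$ minimizes, over $u\in\mathcal V_p$, the average over trajectories of

$$\frac1{n_0}\sum_{i=0}^{n_0-1}|u(Z_{ih})|^2-2c_\Xi(u).$$

We set $w_N=0$ if there is no unique minimizer. The minimizer of the expected objective is denoted by $\widehat w$.

The weights are $\omega_j=-Q_j(j^{-1}+\varkappa)$, where $Q(q)=\sum_{j=0}^mQ_jq^j$ is a polynomial and $\varkappa\ge0$. We use two choices.

- **Classical weights.** Take $Q(q)=(1-q)^s$ and $\varkappa=0$. This gives the forward difference of order $s$ used in PhiBE.
- **Fejér weights.** Take $n=\lfloor e^\ell\ell^{-8k}\rfloor$, $a=2\log n$, $\varkappa=\beta_ka$, and the polynomial of degree $m=2n-1$ defined by

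$$Q(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2\cos^{2n}\vartheta .$$

## 4 Theoretical Guarantees

We impose quantitative conditions only on the observables

$$\mathcal F=\{\phi\}\cup\{u\circ\phi:\ u\in\mathcal V_p,\ \|u\|_{L^2(\mu)}=1\}.$$

Fix $B\ge3$ and $K\ge2B$. Operators act componentwise. We write $\|\cdot\|_r$ for the $L^r(\rho)$ norm of the Euclidean or Frobenius length.

**Assumption 1 (Regularity).** Every $f\in\mathcal F$ lies in the domains of $\mathcal L^k$ and $(\mathcal L^*)^k$, and

$$\|\mathcal L^kf\|_2,\ \|(\mathcal L^*)^kf\|_2\le B,\qquad \|f\|_4,\ \|\mathcal Lf\|_4,\ \|\nabla f\,\sigma\|_4\le K .$$

**Assumption 2 (Dissipation).** Let $\mathcal H$ be the smallest closed $P_t$-invariant subspace containing the components of all $f\in\mathcal F$. Every unit vector $y\in\mathcal H$ in the domain of $\mathcal L$ satisfies

$$|\operatorname{Im}\langle\mathcal Ly,y\rangle|^2\le K^2\,|\operatorname{Re}\langle\mathcal Ly,y\rangle| .$$

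For $k=1$, Assumption 1 bounds the second derivative of the correlation functions. It plays the role of the second-order semigroup expansion assumed by Shang et al. By Cauchy–Schwarz, Assumption 2 holds if $v^\top\Sigma^{-1}v\le K^2/2$ and test functions form a core.

Constants $c,C$ depend only on $k,B,K$. All $o(1)$ terms refer to $\ell\to\infty$ and are uniform over models and bases. The critical error is

$$\varepsilon_*=\beta_kB^2\Big(\frac{\Delta t}{2\ell}\Big)^{2k-1}.$$

### 4.1 Population Approximation

**Theorem 1 (Discretization error).**

(a) Under Assumption 1 and for $N_t\ge s$, the classical weights give $\|\widehat w-w_p\|_{L^2(\mu)}\le Ch^s$.

(b) Under Assumptions 1 and 2, the Fejér weights give $\|\widehat w-w_p\|_{L^2(\mu)}\le(1+o(1))\,\varepsilon_*$.

The proof is in Appendix A.2.

### 4.2 Finite-Sample Convergence

**Theorem 2 (Statistical error).** Suppose Assumption 1 holds, $m\le N_t/2$ and $\sum_jj\omega_j=1$. Put $S_\omega=\sum_jj^2|\omega_j|$. If $\delta\in(0,1)$ and $N\ge8K^4p^2/\delta$, then with probability at least $1-\delta$,

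$$\|w_N-\widehat w\|_{L^2(\mu)}\le C\big(1+S_\omega\sqrt h\big)\sqrt{\frac p{N\delta}} .$$

The proof is in Appendix A.3.

### 4.3 Lower Bounds

Let $J$ be the planar rotation by $\pi/2$.

**Theorem 3 (Discretization lower bound).** Let $d=2$, and let $\mathcal V_1$ be spanned by $z\mapsto Jz$. Fix $\epsilon\in(0,1)$, and let $\ell$ be sufficiently large in terms of $\epsilon,k,B,K$.

(a) There are two elliptic OU processes in dimension $D\le2e^\ell+8$ that satisfy Assumptions 1 and 2. Their drift matrices have real spectra, and they share their stationary law and a linear encoder. Their latent velocities are $\pm\theta Jz$, with

$$\|Jz\|_{L^2(\mu)}=1,\qquad \theta\ge(1-\epsilon)^3\varepsilon_* .$$

For each process, the law of the data is within total variation $1/N$ of the law generated by the reversible planar process $dZ_t=-\epsilon Z_t\,dt+\sqrt\epsilon\,dW_t$. These laws are equal if $N_t\le\log N$. Consequently, for one of the two processes, any given estimator has error at least $\theta$ with probability at least $1/2-1/N$.

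(b) Suppose the estimator also observes the full state $X$ at the sampling times. In the same dimension there is a family of elliptic SDEs with polynomial coefficients, satisfying Assumptions 1 and 2 and encoded by their first two coordinates, on which the worst-case probability of an error of at least $\theta$ is at least $1/2-2/N$.

(c) Under Assumption 1 alone, there are two OU processes in dimension six with identical data laws and latent velocities $\pm\theta'Jz$, where $\|Jz\|_{L^2(\mu)}=1$ and $\theta'\ge ch^s$.

**Theorem 4 (Statistical lower bound).** For $p\le N$, there are a basis of size $p$ and a family of models satisfying Assumptions 1 and 2 with the following property. For some model in the family, any given estimator has error greater than $\sqrt{p/N}/(6k)$ with probability at least $1/7$.

The proofs are in Appendices A.4 and A.5. In both theorems $w\in\mathcal V_p$, so no approximation error is involved.

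### 4.4 Overall Convergence

For a given basis, consider the infimum of all $r$ such that some estimator is within $r$ of $w_p$ in $L^2(\mu)$, with probability at least $9/10$, for every model in the class. Take the supremum of this radius over bases of size at most $p$. Denote the result by $\mathfrak R$ under Assumption 1, and by $\mathfrak R_{\rm diss}$ under Assumptions 1 and 2.

**Corollary 1 (Minimax error).** If $N\ge80K^4p^2$, then as $\ell\to\infty$,

$$\max\Big\{c\sqrt{p/N},\ (1-o(1))\varepsilon_*\Big\}\le\mathfrak R_{\rm diss}\le C\sqrt{p/N}+(1+o(1))\varepsilon_*,$$

and

$$\mathfrak R\asymp\sqrt{p/N}+\Delta t^{2k-1}.$$

The proof is in Appendix A.6.

**Remark.** Take $k=1$. Reducing the error from $\Delta t$ to $\Delta t/M$, for large $M$, requires $N\ge\exp\exp(cM)$ trajectories. Even with unlimited data, an error of $\big(\tfrac{\sqrt2-1}4+o(1)\big)B^2\Delta t/\log(1/\Delta t)$ remains.

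## 5 Examples

### 5.1 Ornstein–Uhlenbeck Processes with Hidden Modes

The examples of Theorem 3(a) look regular in the latent space. Identify $\mathbb R^2$ with $\mathbb C$. Their covariance $\mathsf C(t)=\mathbb E[Z_t\overline{Z_0}]$, given in Lemma 2, satisfies $|\mathsf C'|,|\mathsf C''|\le1+B^2$ for $t\geq 0$. The latent drift and diffusion are $\mathsf C'(0)z$ and $\epsilon I_2$. Their PhiBE approximations are

$$\widehat b(z)=\frac{\mathsf C(h)-1}{h}\,z,\qquad \widehat\Sigma(z)=\frac{1-|\mathsf C(h)|^2}{2h}I_2+h\,\widehat b(z)\widehat b(z)^\top .$$

Hence the three bounds in Lemma 1 of Shang et al. hold on any compact set, with constants independent of $N$ and $h$. The lower bound applies even if the latent score and the latent diffusion matrix are given. It also affects generation, since the two flows started at $z$ are $2|z||\sin\theta t|$ apart at time $t$.

### 5.2 A Fully Observed System

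A gap of order $\Delta t$ also occurs with no encoder and an affine velocity. This example is posed in the nonstationary setting of Shang et al.

**Proposition 1.** For each $h\in(0,1]$ there are two SDEs on $\mathbb R^2\times\mathbb R$ with smooth coefficients, $|b(x)|\le2|x|+1$ and $\|\Sigma\|\le3$, that have the same Gaussian marginals and the same transition kernel at lag $h$. Their probability velocities are $(0,1)$ and $(\theta Jz,1)$, with $|\theta|\ge h/(24\pi)$.

Here the noise is degenerate, and one diffusion matrix oscillates on the scale $h$. The proof is in Appendix A.7.

## 6 Conclusion

We determined the minimax error for learning a projected latent probability velocity of a stationary diffusion from equally spaced observations. Under the dissipation condition, fixed-order differences are suboptimal by a power of $\min\{\log N_t,\log\log N\}$, and a multi-lag objective attains the exact constant. Without that condition, fixed-order differences are rate optimal.

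**Limitations and Future Work.** The upper bounds require stationarity and a time-independent basis, whereas the lower bounds apply to any larger class. The hidden modes in Theorem 3(a) relax at rates up to order $\ell/\Delta t$. The results therefore do not conflict with fixed-step consistency under uniform bounds on all coefficients. We do not identify the constant in the statistical term. The Fejér weights are designed for the asymptotic regime and are not proposed as a practical choice.

## Appendix A: Proofs

### A.1 Objective Identity and Cited Results

On smooth functions in its domain, $\mathcal L$ agrees with its differential expression, by Itô's formula. The same holds for $\mathcal L^*$, by testing against $C_c^\infty$. These expressions are $\pm v\cdot\nabla+(2\rho)^{-1}\nabla\cdot(\rho\Sigma\nabla)$. Hence $\nabla\phi\,v=\frac12(\mathcal L-\mathcal L^*)\phi$, which proves (1).

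Applying Itô's formula to $f\cdot\phi$ and using stationarity, we can rewrite (1) as

$$2\langle u,w\rangle_{L^2(\mu)}=\mathbb E\big[2u(Z_0)\cdot\mathcal L\phi(X_0)+(\nabla\phi\,\Sigma\,\nabla\phi^\top)(X_0):\nabla u(Z_0)\big].$$

Up to sign, this is the linear term of the score-free objective.

We use two results from operator theory.

- **Crouzeix and Palencia (2017).** If $A$ is a bounded operator on a complex Hilbert space and $\chi$ is entire, then $\|\chi(A)\|\le(1+\sqrt2)\sup_{\|y\|=1}|\chi(\langle Ay,y\rangle)|$.
- **Trotter–Kato** (Engel and Nagel, 2000, Theorem III.4.8). Suppose $-A$ generates a contraction semigroup, the operators $A_\nu$ are bounded and accretive, and $A_\nu y\to Ay$ on a core of $A$. Then $e^{-tA_\nu}\to e^{-tA}$ strongly, locally uniformly in $t\ge0$.

### A.2 Proof of the Population Approximation

For both choices of weights, $Q(0)=1$ and $Q(1)=0$. Therefore

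$$r(z):=z+\sum_{j=1}^m\omega_j(e^{-jz}-1)=\int_0^zQ(e^{-y})\,dy-\varkappa Q(e^{-z}). \tag{2}$$

For the Fejér weights we take $\ell$ large enough that $n\ge2k$. In both cases $r$ vanishes to order at least $2k$ at zero. Thus $\chi(z)=r(z)/z^{2k}$ is entire, and $\sum_jj\omega_j=1$.

**Lemma 1.** Under Assumption 1,

$$\|\widehat w-w_p\|_{L^2(\mu)}\le B^2h^s\sup_A\|\chi(A)\|,$$

where $A$ ranges over bounded accretive operators. Under Assumption 2 as well, the supremum may be restricted to operators satisfying

$$|\operatorname{Im}\langle Ay,y\rangle|^2\le K^2h\operatorname{Re}\langle Ay,y\rangle\qquad(\|y\|=1). \tag{3}$$

*Proof.* Define $\mathcal E(F)=\sum_j\omega_j(F(j)-F(0))-F'(0)$. Since $\mathcal E(e^{-z\,\cdot})=r(z)=O(z^{2k})$, the functional $\mathcal E$ annihilates polynomials of degree less than $2k$. Taylor's formula gives a bounded kernel $\mathsf k$ such that

$$\mathcal E(F)=\int_0^m\mathsf k(t)F^{(2k)}(t)\,dt\qquad(F\in C^{2k}[0,m]).$$

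In particular, $\chi(z)=\int_0^m\mathsf k(t)e^{-zt}\,dt$.

For $f,g\in\mathcal F$, put $F_{f,g}(t)=\langle f,P_{th}g\rangle$. Then

$$F_{f,g}^{(2k)}(t)=h^{2k}\langle(\mathcal L^*)^kf,P_{th}\mathcal L^kg\rangle,\qquad\mathcal L^kg\in\mathcal H .$$

Hence $|\mathcal E(F_{f,g})|\le B^2h^{2k}\big\|\int_0^m\mathsf k(t)P_{th}\,dt\big\|_{\mathcal H\to\mathcal H}$.

Choose increasing finite-dimensional subspaces of $\mathcal H\cap\operatorname{Dom}\mathcal L$ whose union is dense there in the graph norm. Let $\Pi_\nu$ be the orthogonal projections onto them. The operators $A_\nu=-h\Pi_\nu\mathcal L\Pi_\nu$ are accretive, and they satisfy (3) under Assumption 2. By Trotter–Kato, $\chi(A_\nu)$ converges strongly on $\mathcal H$ to $\int_0^m\mathsf k(t)P_{th}\,dt$. The last norm is therefore at most $\sup_A\|\chi(A)\|$.

Finally, let $u\in\mathcal V_p$ have norm one and put $f=u\circ\phi$. Stationarity and (1) give

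$$\langle u,\widehat w-w_p\rangle_{L^2(\mu)}=\mathbb Ec_\Xi(u)-\langle u,w\rangle_{L^2(\mu)}=\frac{\mathcal E(F_{f,\phi})-\mathcal E(F_{\phi,f})}{2h}.$$

Taking the supremum over $u$ proves the lemma. ∎

*Proof of Theorem 1.* For the classical weights, $r(z)=\int_0^z(1-e^{-y})^s\,dy$. Hence $|\chi(z)|\le1/(2k)$ when $\operatorname{Re}z\ge0$. Lemma 1 and Crouzeix–Palencia prove (a).

For (b), note that $a=(2+o(1))\ell$. It suffices to show that

$$\|\chi(A)\|\le(\beta_k+o(1))\,a^{-s}$$

for accretive $A$ satisfying (3). We proceed in three steps.

*Step 1: the positive axis.* We have

$$\frac{\sin n\vartheta}{n\sin\vartheta}=\frac1n\sum_{j=0}^{n-1}e^{i(n-1-2j)\vartheta}. \tag{4}$$

For $q=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, this quantity is at least $1-n^2\vartheta^2/2\ge1-\pi^2n^2q/8$. Its square is at most $\min\{1,(n^2q)^{-1}\}$. Since $n^2=e^a$, we obtain for $y\ge0$

$$0\le Q(e^{-y})\le\min\{1,e^{y-a}\}\min\{1,y^{2k}\},\qquad 1-Q(e^{-y})\le4e^{a-y}.$$

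Consequently $\big|\int_0^xQ(e^{-y})\,dy-(x-a)_+\big|\le4$ for all $x\ge0$. We now apply (2) in three ranges.

- If $0\le x\le a-\sqrt a$, then $|\chi(x)|\le2ae^{-\sqrt a}=o(a^{-s})$.
- If $|x-a|\le\sqrt a$, then $|r(x)|\le\beta_ka+\sqrt a+4$.
- If $x=ta\ge a+\sqrt a$, then $r(x)=a(t-1-\beta_k)+O(1)$. The definition of $\beta_k$ gives $|t-1-\beta_k|\le\beta_kt^{2k}$.

Together these yield

$$\sup_{x\ge0}|\chi(x)|\le(\beta_k+o(1))\,a^{-s}. \tag{5}$$

*Step 2: a complex neighborhood.* Put $\kappa=n^{-1/2}$ and

$$\mathcal D=\{\operatorname{Re}z\ge a\}\cup\{\operatorname{Re}z\ge-\kappa,\ |\operatorname{Im}z|\le\kappa\}.$$

For complex $q=\sin^2\vartheta$, put $\tau=2|\operatorname{Im}\vartheta|$. Equation (4) and the identity $|\sin\vartheta|^2+|\cos\vartheta|^2=\cosh\tau$ give

$$|Q(q)|\le\big(e^\tau|1-q|\big)^n,\qquad 1+\tfrac12\tau^2\le\cosh\tau=|q|+|1-q| . \tag{6}$$

Let $q=e^{-z}$ with $z\in\mathcal D$, and put $\varrho=|q|$. There are three cases.

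- If $\operatorname{Re}z\ge a$, then $\varrho\le n^{-2}$ and $\tau\le2/n$. Hence $|Q(q)|\le e^3$.
- If $|\operatorname{Im}z|\le\kappa$ and $\varrho\le1/2$, then $|1-q|^2\le(1-\varrho)^2+\varrho\kappa^2$. Hence $|1-q|\le1-\varrho+\varrho\kappa^2\le e^{-\varrho/2}$ and $\tau\le\kappa\sqrt{2\varrho}$. It follows that $|Q(q)|\le\exp\big(n(\kappa\sqrt{2\varrho}-\varrho/2)\big)\le e^{n\kappa^2}=e$.
- If $|\operatorname{Im}z|\le\kappa$ and $1/2\le\varrho\le e^\kappa$, then $|1-q|\le|1-\varrho|+\varrho\kappa\le1/2+o(1)$ and $\tau=o(1)$. Also $|1-q|\le2|z|$. Hence $e^\tau|1-q|\le\min\{1,4|z|\}$.

In all cases $|Q(e^{-z})|\le C\min\{1,|z|^{2k}\}$. The path $0\to\operatorname{Re}z\to z$ stays in $\mathcal D$ and has length at most $2|z|$. Integrating (2) along it gives

$$\sup_{\mathcal D}|\chi|\le Ca. \tag{7}$$

*Step 3: removing the antisymmetric part.* Write $A=A_1+iA_2$ with $A_1,A_2$ self-adjoint and $A_1\succeq0$. Put $R=a^{2k+1}$. By (3), for $|\zeta|\le R$, every point in the numerical range of $A_1+\zeta A_2$ has the form $x+\xi$ with $x\ge0$ and $|\xi|\le RK\sqrt{hx}$.

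Since $hn\le\ell^{-8k}$ and $4k+3<8k$, we have $RK\sqrt{2ah}\le\kappa$ for large $\ell$. If $x\le2a$, this gives $|\xi|\le\kappa$. If $x\ge2a$, it gives $|\xi|\le x/2$. The numerical range therefore lies in $\mathcal D$.

By (7) and Crouzeix–Palencia, the entire function $\Phi(\zeta)=\chi(A_1+\zeta A_2)$ has norm at most $Ca$ on $|\zeta|\le R$. The Schwarz lemma gives

$$\|\Phi(i)-\Phi(0)\|\le2Ca/R=O(a^{-2k}).$$

The spectral theorem bounds $\|\Phi(0)\|$ by (5). Since $\Phi(i)=\chi(A)$, this proves (b). ∎

### A.3 Proof of the Finite-Sample Convergence

*Proof of Theorem 2.* Let $u\in\mathcal V_p$ have norm one. Write $f_i=u(Z_{ih})$, $g_i=Z_{ih}$, $\Delta f_i=f_{i+1}-f_i$ and $\Delta g_i=g_{i+1}-g_i$.

By Itô's formula, each increment is the sum of a martingale difference and a drift integral. By the Burkholder–Davis–Gundy inequality and Assumption 1, their $L^4$ norms are at most $C\sqrt h$ and $Ch$, respectively.

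Put $U_{i,j}=\frac12(f_i+f_{i+j})\cdot(g_{i+j}-g_i)$. Then $\|U_{i,1}\|_{L^2}\le C\sqrt h$. Writing $U_{i,1}=f_i\cdot\Delta g_i+\frac12\Delta f_i\cdot\Delta g_i$ and using orthogonality of martingale differences, we get

$$\Big\|\sum_{i<n_0}U_{i,1}\Big\|_{L^2}\le C\big(\sqrt{n_0h}+n_0h\big)\le C .$$

For $0\le\alpha<\alpha'<m$, splitting the later increment in the same way gives

$$\Big\|\sum_{i<n_0}\Delta f_{i+\alpha}\cdot\Delta g_{i+\alpha'}\Big\|_{L^2}\le C\big(\sqrt{n_0}\,h+n_0h^{3/2}\big)\le C\sqrt h .$$

The same bound holds with $f$ and $g$ exchanged. We also have the identity

$$U_{i,j}=\sum_{\alpha=0}^{j-1}U_{i+\alpha,1}+\frac12\sum_{0\le\alpha<\alpha'<j}\big(\Delta g_{i+\alpha}\cdot\Delta f_{i+\alpha'}-\Delta f_{i+\alpha}\cdot\Delta g_{i+\alpha'}\big).$$

Shifting the index in $\sum_{i<n_0}U_{i,1}$ by $\alpha$ changes at most $2\alpha$ terms. Hence

$$\Big\|\sum_{i<n_0}(U_{i,j}-jU_{i,1})\Big\|_{L^2}\le Cj^2\sqrt h .$$

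Since $\sum_jj\omega_j=1$ and $n_0h\ge1/2$, we conclude that

$$\|c_\Xi(u)\|_{L^2}\le C\big(1+S_\omega\sqrt h\big). \tag{8}$$

Now work in an $L^2(\mu)$-orthonormal basis of $\mathcal V_p$. The empirical objective is $\theta^\top H_N\theta-2c_N^\top\theta$, with $\mathbb EH_N=I$. The coefficient vector of $\widehat w$ is $\widehat\theta=\mathbb Ec_N$. By (8), $|\widehat\theta|\le C(1+S_\omega\sqrt h)$.

Independence of the trajectories, (8) and the fourth-moment bound give

$$\mathbb E\|H_N-I\|_F^2\le\frac{K^4p^2}N,\qquad \mathbb E|c_N-H_N\widehat\theta|^2\le\frac{Cp}N\big(1+S_\omega\sqrt h\big)^2 .$$

With probability at least $1-\delta/2$, we thus have $H_N\succeq I/2$. On this event the coefficient vector of $w_N-\widehat w$ is $H_N^{-1}(c_N-H_N\widehat\theta)$. Markov's inequality completes the proof. ∎

### A.4 Proof of the Discretization Lower Bound

Identify $\mathbb R^2$ with $\mathbb C$, so that $Jz=iz$. We first show that an exponential sum can be inserted into the covariance of an encoded OU process.

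**Lemma 2 (Realization).** Fix $\epsilon\in(0,1)$. Let $G(t)=\sum_{j=1}^{n'}g_je^{-z_jt}$ be real-valued, with $g_j\ne0$, $\operatorname{Re}z_j\ge1$ and $G(0)=0$. Put

$$\mathsf M=\sum_j|g_j||z_j|^{2k},\qquad \eta=(1-\epsilon)^2B^2h^{2k}/\mathsf M .$$

For $h\le h_0(\epsilon,k,B)$ there are two elliptic OU processes in $\mathbb C^{n'+1}$, with a common stationary law and a common linear encoder, that satisfy Assumption 1 for $\mathcal V_1$. The encoded processes are circularly symmetric Gaussian, and

$$\mathsf C_\pm(t)=\mathbb E[Z_t\overline{Z_0}]=e^{-\epsilon t}\pm i\eta\,G(t/h)\quad(t\ge0),\qquad w_\pm(z)=\pm i\,\frac\eta h\,G'(0)\,z .$$

If the $z_j$ are real, the drift spectra are real and Assumption 2 holds.

*Proof.* Put $\lambda_j=z_j/h$ and $c_j=\pm i\eta g_j$. Then $\sum_jc_j=0$, and

$$\sum_j|c_j||\lambda_j|^{2r}\le(1-\epsilon)^2B^2h^{2(k-r)}\qquad(0\le r\le k). \tag{9}$$

Define a real unit vector $\gamma=(\gamma_0,\dots,\gamma_{n'})$, which does not depend on the sign, and a vector $\nu$ with $\nu_0=0$, by

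$$\gamma_j=|c_j|^{1/2},\qquad \gamma_0=\Big(1-\sum_j|c_j|\Big)^{1/2},\qquad \nu_j=\frac{\gamma_j-c_j/\gamma_j}{\gamma_0}\qquad(j\ge1).$$

By (9), $\gamma_0=1-O(h^2)$ and $|\nu|=O(h)$. Set

$$\Lambda=\operatorname{diag}(\epsilon,\lambda_1,\dots,\lambda_{n'}),\qquad V=I+\nu e_0^\top,\qquad A=V\Lambda V^{-1}.$$

Since $V^{-1}=I-\nu e_0^\top$ and $\sum_jc_j=0$,

$$V^{-1}\gamma=\big(\gamma_0,(c_j/\gamma_j)_{j\ge1}\big),\qquad \gamma^\top V=\big(1/\gamma_0,(\gamma_j)_{j\ge1}\big). \tag{10}$$

*Dissipation.* We have $A=\Lambda-\alpha e_0^\top$, where $\alpha_0=0$ and $\alpha_j=(\lambda_j-\epsilon)\nu_j$. By (9) with $r=1$, $|\alpha|\le3B$. For a unit vector $y=(y_0,y')$, put

$$E=\operatorname{Re}y^*\Lambda y\ge\epsilon|y_0|^2+|y'|^2/h .$$

Then

$$|y^*\alpha\,y_0|\le3B|y_0||y'|\le\min\big\{\tfrac32B\sqrt{h/\epsilon}\,E,\ 3B\sqrt{hE}\big\}.$$

For small $h$, this gives $\operatorname{Re}y^*Ay\ge E/2>0$. If the $z_j$ are real, it also gives

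$$|\operatorname{Im}y^*Ay|^2\le18B^2h\operatorname{Re}y^*Ay\le K^2\operatorname{Re}y^*Ay. \tag{11}$$

*The process.* Let $W$ be a circular complex Brownian motion with $\mathbb EW_tW_t^*=tI$. Define

$$dX_t=-AX_t\,dt+(A+A^*)^{1/2}dW_t,\qquad Z_t=\gamma^\top X_t .$$

The stationary law is the circular Gaussian with covariance $I$. By (10),

$$\mathbb E[Z_t\overline{Z_0}]=\gamma^\top e^{-tA}\gamma=e^{-\epsilon t}+\sum_jc_je^{-\lambda_jt}.$$

The probability velocity is $v(x)=-\frac12(A-A^*)x$, and $\mathbb E[X_0\mid Z_0=z]=\gamma z$. Therefore

$$w(z)=-i\operatorname{Im}(\gamma^\top A\gamma)\,z=i\operatorname{Im}\mathsf C_\pm'(0)\,z .$$

*The assumptions.* Since $\mathbb E|Z_0|^2=1$, we have $\mathcal F=\{\phi,\pm i\phi\}$. The time-reversed drift is $-A^*x$. Hence $\|\mathcal L^r\phi\|_2=|\gamma^\top A^r|$ and $\|(\mathcal L^*)^r\phi\|_2=|A^r\gamma|$. For $1\le r\le k$, equations (9) and (10) bound both norms by

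$$(1+O(h))\big(\epsilon^2+(1-\epsilon)^2B^2\big)^{1/2},$$

which is at most $B$ for small $h$.

Gaussian moments give $\|\phi\|_4=2^{1/4}$ and $\|\mathcal L\phi\|_4\le2^{1/4}B$. Also $|\nabla\phi\,\sigma|^2=\gamma^\top(A+A^*)\gamma\le2B$. This verifies Assumption 1.

The space $\mathcal H$ lies in the span of the orthonormal functions $x_j$ and $\overline{x_j}$. On this span, $-\mathcal L$ acts as $A^\top\oplus A^*$. The region defined by (11) is convex and symmetric under conjugation, so Assumption 2 follows when the $z_j$ are real. ∎

*Proof of Theorem 3(a).* Put

$$m=\lceil e^\ell\rceil\le N_t,\qquad q_+=e^{-\sqrt\ell},\qquad q_-=\frac{q_+}{(m\ell)^2},\qquad a_0=-\log q_-=(2+o(1))\ell .$$

Let $q_j=e^{-z_j}$, $0\le j\le m$, be the extremal points of the Chebyshev polynomial $T_m$, transported affinely to $[q_-,q_+]$. Thus $\sqrt\ell\le z_j\le a_0$. Let $t_*>1$ attain the maximum defining $\beta_k$, and put $q_*=e^{-t_*a_0}\in(0,q_-)$.

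Let $\varpi_j$ be the value at $q_*$ of the Lagrange polynomial of the node $q_j$. These values are nonzero and alternate in sign, because $q_*$ lies outside $[q_-,q_+]$. Interpolating $T_m$ therefore gives

$$\sum_j|\varpi_j|\le T_m\Big(\frac{q_++q_-}{q_+-q_-}\Big)=\cosh\Big(m\log\frac{m\ell+1}{m\ell-1}\Big)=1+o(1).$$

Define

$$G(t)=e^{-t_*a_0t}-\sum_{j=0}^m\varpi_je^{-z_jt}.$$

Exactness of interpolation gives $G(0)=G(1)=\dots=G(m)=0$. Moreover,

$$|G(t)|\le3e^{-t\sqrt\ell},\qquad |G'(0)|\ge(t_*-1-o(1))\,a_0,\qquad 1\le\mathsf M\le(t_*^{2k}+1+o(1))\,a_0^{2k}.$$

Lemma 2 yields two models in real dimension $2m+6$, with

$$\theta=(1-\epsilon)^2B^2h^s\,\frac{|G'(0)|}{\mathsf M}\ge(1-\epsilon)^2(1-o(1))\,\varepsilon_* .$$

It remains to compare the data laws. Let $\Gamma_\pm$ be the covariance matrices of one sampled trajectory. Let $\Gamma_0=(e^{-\epsilon h|i-j|})_{i,j}$ be that of the reversible planar process. If $N_t\le\log N$, then $m=N_t$ and $\Gamma_\pm=\Gamma_0$.

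Otherwise $m\ge\log N$, and each entry of $\Gamma_\pm-\Gamma_0$ has modulus at most $3B^2h^2N^{-\sqrt\ell}$. The minimum of the spectral density of $\Gamma_0$ is $\tanh(\epsilon h/2)\ge\epsilon h/3$. Thus $Y=\Gamma_0^{-1/2}(\Gamma_\pm-\Gamma_0)\Gamma_0^{-1/2}$ satisfies

$$\|Y\|_F\le18B^2\epsilon^{-1}N^{-\sqrt\ell}.$$

For $N$ trajectories, the Kullback–Leibler divergence from the reversible law is

$$N\big(\operatorname{tr}Y-\log\det(I+Y)\big)\le N\|Y\|_F^2 .$$

By Pinsker's inequality, the total variation distance is at most $1/N$ for large $\ell$. The two data laws are therefore within $2/N$ of each other, while the targets are $2\theta$ apart. Le Cam's two-point inequality completes the proof. ∎

*Proof of Theorem 3(b).* Apply a real orthogonal change of coordinates, the same for both signs, so that $X=(Z,Y)$. Let $n_1=N(N_t+1)$ be the number of observed states. Let $\xi$ be a vector-valued polynomial of degree less than $n_1$ with independent standard Gaussian coefficients. For $R>0$, transform the state by the shear

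$$(z,y)\mapsto\big(z,\ y+R\,\xi(\operatorname{Re}z)\big).$$

For each $\xi$, the transformed process solves an elliptic SDE with polynomial coefficients. Composition with the shear is a unitary map that intertwines the semigroups and preserves $\mathcal F$ and $\nabla f\,\sigma$. Both assumptions are therefore unchanged. So is $w=\mathbb E[\frac12(\mathcal L-\mathcal L^*)\phi\mid Z]$.

Almost surely, the $n_1$ observed values of $\operatorname{Re}Z$ are distinct. By Vandermonde invertibility, the values of $\xi$ at these points form a nondegenerate Gaussian vector, whose covariance $\Gamma$ depends only on the $Z$-data.

Given all the original states, the transformed $Y$-data have law $\mathcal N(\mathbf y,R^2\Gamma)$, where $\mathbf y$ collects the original $Y$-data. The total variation distance of this law from $\mathcal N(0,R^2\Gamma)$ tends to zero as $R\to\infty$. By dominated convergence, for large $R$, each of the two mixtures over $\xi$ is within $1/N$ of a law obtained from the $Z$-data by one common Markov kernel. The mixtures are therefore within $4/N$ of each other. The two-point inequality, applied to the mixtures, proves (b). ∎

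*Proof of Theorem 3(c).* Apply Lemma 2 with $\epsilon=1/2$ and $G(t)=e^{-t}\sin\pi t$. This function vanishes at every integer, so the two data laws coincide. Also $G'(0)=\pi$ and $\mathsf M=(1+\pi^2)^k$. Hence $\theta'=\frac\pi4(1+\pi^2)^{-k}B^2h^s$. ∎

### A.5 Proof of the Statistical Lower Bound

*Proof of Theorem 4.* Put $\varepsilon=1/(2k\sqrt N)$. For $\theta\in\{\pm\varepsilon\}^p$, define on $\mathbb R^{p+1}$

$$dX_t=(R_\theta-I)X_t\,dt+\sqrt2\,dW_t,\qquad R_\theta=\sum_{j=1}^p\theta_j(e_0e_j^\top-e_je_0^\top).$$

The stationary law is $\mathcal N(0,I)$, the velocity is $R_\theta x$, and $\|R_\theta\|=|\theta|\le1/(2k)$.

Take the invertible encoder $\phi(x)=(x_0,p^{-1/2}x_1,\dots,p^{-1/2}x_p)$. Define the basis by

$$\psi_j(\phi(x))=x_je_0-p^{-1/2}x_0e_j .$$

These fields are orthogonal, have norm at least one, and satisfy $w=\sum_j\theta_j\psi_j$.

Each $f\in\mathcal F$ is a linear map with Frobenius norm at most $\sqrt2$. Hence

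$$\|\mathcal L^kf\|_2,\ \|(\mathcal L^*)^kf\|_2\le\sqrt2\,\big(1+1/(2k)\big)^k\le3,$$

and the three $L^4$ norms are at most $3$. On linear functions of norm one, $\langle-\mathcal Ly,y\rangle$ has real part $1$ and imaginary part at most $1/2$ in modulus. Both assumptions therefore hold.

Suppose $\theta$ and $\theta'$ differ in one coordinate. Girsanov's formula bounds the Kullback–Leibler divergence for $N$ complete paths by $2N\varepsilon^2\le1/2$. The total variation distance is then at most $1/2$.

Project any estimator onto $\mathcal V_p$ and take the signs of its coefficients. Under the uniform prior on $\theta$, each sign is wrong with probability at least $1/4$, as in Assouad's argument. At least $p/8$ signs are therefore wrong with probability at least $1/7$. On this event the error is at least $\varepsilon\sqrt{p/8}>\sqrt{p/N}/(6k)$. ∎

### A.6 Proof of the Overall Convergence

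*Proof of Corollary 1.* The lower bounds follow from Theorems 3 and 4, letting $\epsilon\downarrow0$ in Theorem 3(a). For the classical weights, $S_\omega\le C$. Theorems 1(a) and 2 with $\delta=1/10$ then give the upper bound on $\mathfrak R$.

For the Fejér weights, $m\le N_t/2$ for large $\ell$. On $|q|=1$, equation (6) gives $e^\tau\le6$, and hence $|Q|\le12^n$. By Cauchy's estimate,

$$S_\omega\le(2n)^3(1+a)\,12^n .$$

Since $n\le\ell^{-8k}\log N$, we have $S_\omega\le N^{1/(16s)}$ for large $\ell$.

If $h\le N^{-1/(8s)}$, then $S_\omega\sqrt h\le1$, and the statistical error is at most $C\sqrt{p/N}$. Otherwise $h^s>N^{-1/8}$. Using $p\le\sqrt N$ and $\ell\le\log\log N$, we obtain

$$S_\omega\sqrt{p/N}\le N^{-3/16}=o(\varepsilon_*).$$

In both cases, Theorems 1(b) and 2 give the upper bound on $\mathfrak R_{\rm diss}$. ∎

### A.7 Proof for the Fully Observed System

*Proof of Proposition 1.* Start from $(Z_0,Y_0)\sim\mathcal N(0,I_3)$, and let $dY_t=dt$ in both systems. The first system has $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$, with $W$ a standard planar Brownian motion.

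For the second, put

$$\Omega=2\pi/h,\qquad \theta=\Omega-\sqrt{\Omega^2+1/4},\qquad S(y)z=z+\tfrac12e^{2i\Omega y}\,\overline z .$$

Then $h/(24\pi)\le|\theta|\le h/(16\pi)$. The real-linear map $S(y)$ is symmetric, with eigenvalues $1/2$ and $3/2$. Let

$$dZ_t=\big(i\theta Z_t-S(Y_t)Z_t\big)\,dt+\sqrt{2S(Y_t)}\,dW_t .$$

Given $Y_0$, both systems are linear and preserve $\mathcal N(0,I_2)$. Their marginals are therefore $\mathcal N(0,I_2)\otimes\mathcal N(t,1)$. Since $\nabla\cdot\Sigma=0$, their velocities are $(0,1)$ and $(i\theta z,1)$.

In the second system, the conditional mean of $e^{-i\Omega Y_t}Z_t$ solves

$$\dot z=-z+Mz,\qquad Mz=i(\theta-\Omega)z-\tfrac12\overline z .$$

A direct computation gives $M^2=\big(\tfrac14-(\theta-\Omega)^2\big)I=-\Omega^2I$. Hence $e^{hM}=I$. Since also $e^{i\Omega h}=1$, we obtain $\mathbb E[Z_h\mid Z_0,Y_0]=e^{-h}Z_0$.

The conditional law of $Z_h$ is Gaussian, and invariance of $\mathcal N(0,I_2)$ forces its covariance to be $(1-e^{-2h})I_2$. This is the transition kernel of the first system. ∎
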